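# Minimax limits for centile charts with an absorbing state, from short follow-up of survivors on an age grid

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a deteriorating disease, a clinical score can reach zero and stay there. Natural history studies recruit only patients who have not reached zero, and follow them briefly. We determine how accurately such data can give the survival probability and the centiles at an interior age. Suppose that $N$ survivors enter at each of $R$ equally spaced ages and attend a fixed number (at least two) of consecutive visits. Suppose also that the score changes by at most $\sigma\in[1/R,1]$ between visits. Under bounds on the density and mean of the score, the minimax absolute error has order
$$\left\{\frac{\sigma\log(e/\sigma)+\min(R\sigma^2,1)}{N}\right\}^{1/2}.$$
The upper bound needs no further smoothness, and no finite amount of smoothness improves it. Rules that use only the observed events and the score distributions of survivors cannot beat $N^{-1/2}$. For Lipschitz trajectories the optimal rate is $(\log R/n)^{1/2}$, where $n=NR$, even if the expected number of events in the whole study is bounded. With two visits, $N\ge R\to\infty$ and further regularity conditions, we also find the exact local minimax constant for percentile ranks in this case. It doubles at the absorbing state.

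## 1. Introduction

Reference centile charts built from natural history data can serve as external controls in rare disease trials. In Duchenne muscular dystrophy the score drops to zero when the patient stops walking, and such patients are no longer recruited. A chart fitted to the recorded scores therefore describes only the survivors.

Wang, Zhang and Wei (2024) correct this with their ZIKQ estimator, which has two parts. A Kaplan–Meier estimator gives the probability of a positive score. Kernel quantile regression on the positive scores, at a level adjusted by that probability, gives the centile. They prove consistency, and their analysis leaves out the changes of score within patients. We ask how much accuracy those changes can add.

Markers have long been used in survival estimation. Jewell and Kalbfleisch (1996) and Murray and Tsiatis (1996) use them to recover efficiency lost to censoring. Bagkavos et al. (2025) obtain parametric rates for future conditional hazards under a time-homogeneous marker model. For finitely many states, Datta and Satten (2001) and Niessl et al. (2020) study consistent estimation of occupation probabilities without a Markov assumption, the latter under delayed entry. Dawson and Müller (2018) estimate a different object, conditional quantile trajectories, from short records.

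Two other lines of work are closer in method. Patterson (1950) improved estimates of a mean by using units observed on successive occasions. Berrett (2024) expressed the efficiency bound for a fixed collection of complete and incomplete samples as a quadratic minimization over functions. Our weights play the role of those functions. In our problem, however, there is no complete sample, the number of samples grows, and each is conditioned on an event of unknown probability. To our knowledge, its minimax risk has not been determined.

We give matching bounds for every sample size, grid spacing and step size in the model below. They show that the two-part construction can be improved by an unbounded factor exactly when $R\sigma^2\to0$, that is, when the steps are smaller than those of a diffusion.

Section 2 gives the model and the estimator, and Section 3 states the theorems. Section 4 works out an example. Section 5 draws consequences for natural history studies, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

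## 2. Methodology

### 2.1 Statistical model for a deteriorating score

Let $\delta=1/R$ and $t_r=r\delta$ for $r=0,\dots,R$. The score at age $t_r$ is $Y_r\in[0,1]$. Write
$$H_r(y)=P(Y_r>y),\qquad S_r=H_r(0),\qquad Q_r(\tau)=\inf\{y\ge0:H_r(y)\le1-\tau\}.$$
Thus $S_r$ is the survival probability, $Q_r(\tau)$ is the centile, and $1-H_r(y)$ is the percentile rank of the score $y$.

For $r=0,\dots,R-1$, cohort $r$ consists of $N$ patients drawn from $P(\cdot\mid Y_r>0)$. All $n=NR$ patients are independent. Each is seen at $J\ge2$ consecutive grid ages starting at $t_r$, or until $t_R$ if that comes first. A score of zero is recorded as such. No Markov property is assumed.

We write $E_r$ for expectation given $Y_r>0$, and $\hat E_r$ for the sample mean in cohort $r$. The target age $t_q$ lies in $[\gamma,1-\gamma]$ for a fixed $\gamma\in(0,1/2)$. The step bound $\sigma$ and the constant $K$ are those of Assumptions A in Section 3.

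### 2.2 Estimation of the chart from within-patient changes

If $w$ and $w'$ vanish at zero, absorption gives
$$E\{w(Y_r)-w'(Y_{r+1})\}=S_r\,E_r\{w(Y_r)-w'(Y_{r+1})\}.\tag{2.1}$$
Take a sequence of weights that starts at $1\{x>y\}$ at age $t_q$ and fades slowly to zero. The left sides of (2.1) then add up to $H_q(y)$, and each right side involves a difference with small variance. The unknown factor is $S_r=EY_r/E_rY_r$. Its numerator can be followed through the ratios $EY_{r+1}/EY_r=E_rY_{r+1}/E_rY_r$.

To allow small cohorts, we pool the ages into blocks $I_j=\{jk,\dots,jk+k-1\}$, where $k=\lceil(R/N)^{1/2}\rceil$. Put $h=k\sigma$ and
$$A_j(w)=\frac1k\sum_{r\in I_j}\hat E_rw(Y_r),\qquad D_j(w)=\frac1k\sum_{r\in I_j}\sum_{i=r}^{r+k-1}\hat E_i\{w(Y_{i+1})-w(Y_i)\}.$$
Write $A_j$ and $D_j$ when $w(x)=x$, and let $\tilde A_j=\max\{A_j,1/(2K)\}$. Let $\hat\Lambda_j$ be the product $\prod_{i<j}(1+D_i/\tilde A_i)$, clipped to $[1/K,K]$. Given block statistics $U_j$, define
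$$G=\sum_j\hat\Lambda_jU_j/\tilde A_j.\tag{2.2}$$

### 2.3 Choice of weights

Let $L=\lfloor\gamma/(2h)\rfloor$, $j_0=\lfloor q/k\rfloor$, $w_0(x)=1\{x>y\}$, and
$$w_l(x)=\Big(1-\frac lL\Big)\min\Big\{1,\frac{(x-y)_+}{lh}\Big\},\qquad 1\le l\le L.$$
Let $G(q,y)$ be (2.2) with
$$U_j=A_j(w_l-w_{l+1})-D_j(w_{l+1}),\qquad j=j_0+l,\quad 0\le l<L.\tag{2.3}$$
We normalize by using $S_0=1$, and invert by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010):
$$\hat H_q(y)=\frac{G(q,y)\text{ clipped to }[0,K]}{G(0,0)\text{ clipped to }[1,K]},\qquad \hat Q_q(\tau)=\int_0^11\{\hat H_q(y)>1-\tau\}\,dy.\tag{2.4}$$

We use this $\hat H_q$ when $R\sigma^2\le c_0$, where $2\sqrt{c_0}=\min\{1/(4K),\gamma/2\}$. Otherwise we take $\hat H_q(y)$ to be the product-limit estimator $\prod_{r<q}\hat E_r1\{Y_{r+1}>0\}$ multiplied by $\hat E_q1\{Y_q>y\}$.

## 3. Minimax optimality

Fix $K\ge4$.

**Assumptions A (for the rate):**

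- **(A1)** $Y_0>0$, zero is absorbing, and $|Y_{r+1}-Y_r|\le\sigma$ almost surely, for a known $\sigma\in[\delta,1]$.
- **(A2)** Each $Y_r$ has a density $f_r\le K$ on $(0,1]$, and $EY_r\ge1/K$.
- **(A3)** At the target age, $f_q\ge1/K$ on $(0,1]$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A3). For an integer $\beta\ge1$, let $\mathcal P_\beta$ be the subclass in which $H_r(y)=H(t_r,y)$ for some function $H$ on $[0,1]^2$ whose partial derivatives up to order $\beta$ are bounded by $K$.

**Assumptions B (for the constant):** These concern a sequence of laws $P_R$ and a fixed score $y_*\in[0,1)$.

- **(B1)** $J=2$, $N\ge R\to\infty$, and $S_q\to S$. Conditions (A1) and (A2) hold with $\sigma=\kappa\delta$ for a fixed $\kappa\ge1$.
- **(B2)** $Y_0\ge\gamma$ almost surely.
- **(B3)** On $\{Y_r>0\}$, $Y_{r+1}=(Y_r+\delta Z_r)_+$ with $|Z_r|\le\kappa$, and $(Y_r,Z_r)$ has a density $p_r(y,z)$. There is a function $p$ with $f=\int p>0$ such that $\sup_z|p_r(y,z)-p(z)|\to0$ as $R\to\infty$ and $(t_r-t_q,\,y-y_*)\to0$ with $y>0$. If $y_*=0$, then $p(z)=0$ for $z>0$.

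Let $v$ and $s$ be the mean and standard deviation of the density $p/f$. They describe the rate of change of the score among patients at the target age and score. Condition (B2) says that nobody is close to zero at the youngest age.

**Theorem 1.** *Fix $\tau\in(0,1)$ and $\beta\ge1$. Let $T$ be either $S_q$ or $Q_q(\tau)$, and put*
$$\varepsilon^2=\frac{\sigma\log(e/\sigma)+\min(R\sigma^2,1)}N.$$
*There are $c,C>0$, depending only on $K,\gamma,J,\tau,\beta$, such that for all $N\ge1$, $R\ge2$, $\sigma\in[\delta,1]$ and $t_q\in[\gamma,1-\gamma]$,*
$$c\varepsilon\le\inf_{\hat T}\sup_{\mathcal P_\beta}E|\hat T-T|\le\inf_{\hat T}\sup_{\mathcal P}E|\hat T-T|\le C\varepsilon.$$
*The estimators $\hat H_q(0)$ and $\hat Q_q(\tau)$ of Section 2.3 attain the upper bound.*

The next result concerns an idealized two-part method, in which the part that describes the survivors has no error.

**Theorem 2.** *In the setting of Theorem 1, let $\hat T$ be any function of the observed indicators $1\{Y>0\}$ and of the true laws of $Y_r$ given $Y_r>0$, $0\le r\le R$. Then $\sup_{\mathcal P_\beta}E|\hat T-T|\ge cN^{-1/2}$.*

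For the exact constant we use a shrinking neighborhood $\mathcal N_R$ of $P_R$. It consists of the laws satisfying (A1) under which each pair $(Y_r,Y_{r+1})$, restricted to $\{Y_r>0\}$, has density within $1\pm(\log R)^{-1/4}$ with respect to its law under $P_R$.

**Theorem 3.** *Under Assumptions B,*
$$\lim_{R\to\infty}\frac n{\log R}\,\inf_{\hat T}\sup_{\mathcal N_R}E\{\hat T-H_q(y_*)\}^2=\begin{cases}Sfs/(2\pi),&y_*>0,\\ Sfs/\pi,&y_*=0.\end{cases}$$

The two terms of $\varepsilon^2$ have different sources. The term $\min(R\sigma^2,1)$ comes from recruiting survivors: a small drift can change the survival curve while leaving every survivor distribution unchanged.

The logarithmic term is local. The variance of a sum of terms (2.1) is a Dirichlet energy of the weight in the age–score plane. The weight must jump across a half-line ending at the target, and the best such weight is the polar angle. This is the logarithm of planar electrical resistance (Doyle and Snell, 1984), which also appears when a wavefront is rebuilt from slopes (Fried, 1977). We borrow from that theory the idea of matching a potential with a flow. Our flow comes from exchanging the order of two consecutive changes of score.

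## 4. A worked example

Let $Y(t)=(Y_0+Zt)_+$. Take $Y_0$ with the symmetric triangular density on $[1/2,1]$, and $Z$ independent and uniform on $[-1,0]$. Let $J=2$ and $N\ge R\to\infty$. At $t_q=3/4$ and $y_*=0$, Assumptions B hold with $p(z)=12(|z|-2/3)_+$ on $[-1,0]$. Hence $S=17/18$, $f=2/3$ and $s=1/(9\sqrt2)$.

By Theorem 3, the local minimax mean squared error for $S_q$ is asymptotically about $0.016\log R/n$. The product-limit estimator has asymptotic variance $S^2\log(1/S)/N\approx0.051R/n$. These are leading terms, and at moderate $R$ the omitted terms may be substantial.

## 5. Consequences for natural history studies

Take $\sigma=\delta^\lambda$, as for trajectories that are Hölder with exponent $\lambda$. Theorems 1 and 2 give the following orders for the square of the minimax error.

| Trajectories | Best estimator | Idealized two-part rule |
|---|---|---|
| $\lambda=1$ | $\log R/n$ | $R/n$ |
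| $1/2<\lambda<1$ | $R^{2-2\lambda}/n$ | $R/n$ |
| $0<\lambda\le1/2$ | $R/n$ | $R/n$ |

Consider $\lambda=1$ and $N=1$. The expected number of events in the whole study is at most $K(J-1)$, and no two-part rule is uniformly consistent. Yet the survival probability and the centiles can be estimated at rate $(\log n/n)^{1/2}$.

Wang, Zhang and Wei base their clinical applications on the hypothesis that untreated patients keep their percentile rank. The constant in Theorem 3 is proportional to $s$, so it measures departure from that hypothesis. Exact rank keeping corresponds to $s=0$, which (B3) excludes.

## 6. Discussion

The results are pointwise in age, and concern equal cohorts entering on the visit grid. We do not treat continuous entry ages, integer scores or informative dropout. Measurement error counts toward $\sigma$, so an error of fixed size removes the gain in rate. The estimator attaining Theorem 3 uses $v$ and $s$ from the center of the neighborhood, and we do not study their estimation. The estimator in Theorem 1 does not need them.

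## Supplementary Materials

We write $\|\cdot\|$ for the $L^2(P)$ norm, and $\lesssim$ for an inequality up to a constant that does not depend on $N,R,\sigma,q$. Under (A1) and (A2), $S_r\ge1/K$, the density of $Y_r$ given $Y_r>0$ is at most $K^2$, and $|H_{r+1}(y)-H_r(y)|\le K\sigma$.

### S1. An expansion of the estimator

Put $m=kN$ and $\eta=\sigma(R/N)^{1/2}$. The choice of $k$ and the bound $\sigma\ge1/R$ give
$$1/m\le\eta,\qquad h\,1\{k>1\}\le2\eta.\tag{S1}$$
Define
$$\mu_j(w)=\frac1k\sum_{r\in I_j}Ew(Y_r),\qquad M_j=\frac1k\sum_{r\in I_j}EY_r,\qquad\Lambda_j=M_j/M_0.$$
Let $a_j=EA_j$ and $d_j=ED_j$, so that $a_j\ge M_j\ge1/K$. Let $o_j=S_{jk}-S_{jk+2k-2}$. Since $S_r$ is nonincreasing, $\sum_jo_j\le2\cdot1\{k>1\}$. Hence $h\sum_jo_j\le4\eta$.

**Lemma.** *Assume (A1), (A2) and $h\le1/(4K)$. For blocks with $jk+2k-1\le R$, let $U_j$ depend only on cohorts $jk,\dots,jk+2k-2$, with mean $\bar U_j$ and variance $V_j$. Suppose that*
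$$\sum_j|\bar U_j|+\sum_j(mV_j)^{1/2}\lesssim1.\tag{S2}$$
*Put $W_j=U_j/\tilde A_j$. Then $\operatorname{Var}W_j\lesssim V_j+\bar U_j^2/m$, and*
$$\Big\|G-\sum_j\Lambda_j\bar U_j/a_j-\sum_j\Lambda_j(W_j-EW_j)\Big\|\lesssim\eta.$$

*Proof.* **Ratios.** We have $\operatorname{Var}A_j\le1/m$. Because $a_j\ge1/K$,
$$|\tilde A_j^{-1}-a_j^{-1}|\lesssim|A_j-a_j|,\qquad|\tilde A_j^{-1}-a_j^{-1}+a_j^{-2}(A_j-a_j)|\lesssim(A_j-a_j)^2.$$
Let $X$ have mean $\bar X$ and variance $V$. Write
$$X/\tilde A_j-\bar X/a_j=(X-\bar X)/\tilde A_j+\bar X(\tilde A_j^{-1}-a_j^{-1}).$$
The first term has mean $\operatorname{Cov}(X,\tilde A_j^{-1})$. By the Cauchy–Schwarz inequality,
$$\Big|E\frac X{\tilde A_j}-\frac{\bar X}{a_j}\Big|\lesssim\frac{|\bar X|}m+\Big(\frac Vm\Big)^{1/2},\qquad\Big\|\frac X{\tilde A_j}-\frac{\bar X}{a_j}\Big\|^2\lesssim V+\frac{\bar X^2}m.\tag{S3}$$
This gives the variance bound. With (S1) and (S2), it also gives $\sum_j|EW_j-\bar U_j/a_j|\lesssim1/m\le\eta$.

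**The product.** In $D_j$ the cohort means have coefficients in $[0,1]$ that add up to $k$. Hence $|D_j|\le h$, $\operatorname{Var}D_j\le h^2/m$ and $|D_j/\tilde A_j|\le1/2$. Put
$$\xi_j=\log(1+D_j/\tilde A_j)-\log(1+d_j/a_j).$$
By (S3) and Taylor's formula, $|E\xi_j|\lesssim h/m$ and $E\xi_j^2\lesssim h^2/m$. There are at most $R/k$ of these variables, and they are 1-dependent. Every partial sum therefore has norm
$$\lesssim\frac{Rh}{km}+\Big(\frac{Rh^2}{km}\Big)^{1/2}\le2\eta.$$

By (2.1),
$$0\le S_{jk}a_j-M_j\le o_j,\qquad|S_{jk}d_j-(M_{j+1}-M_j)|\le ho_j.\tag{S4}$$
Since $|M_{j+1}-M_j|\le h$, it follows that $\log(1+d_j/a_j)=\log(M_{j+1}/M_j)+O(ho_j)$. Clipping does not increase the error on the logarithmic scale, because $\Lambda_j\in[1/K,K]$. Thus $e_j=\hat\Lambda_j-\Lambda_j$ satisfies $\|e_j\|\lesssim\eta$.

**The remainder.** It remains to bound $\sum_je_jW_j$. By (S2), $\sum_j\|W_j\|\lesssim1$. If $k=1$, then $e_j$ is independent of $W_j$. If $k>1$, then $e_{j-1}$ is independent of $W_j$, and $|e_j-e_{j-1}|\lesssim h\le2\eta$ surely, with $e_{-1}=0$. In both cases $\|e_jW_j\|\lesssim\eta\|W_j\|$. Summing over $j$ completes the proof. ∎

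We also record the effect of normalizing. Let $G'$ and $G_0'$ be the clipped versions of the numerator $G$ and the denominator $G_0$ in (2.4), and let $H=H_q(y)$. Then
$$\hat H-H=M_0(G'-H/M_0)+G'(1/G_0'-M_0).$$
Since $H/M_0\in[0,K]$ and $1/M_0\in[1,K]$,
$$\|\hat H-H\|\le M_0\|G-H/M_0\|+K\|G_0-1/M_0\|.\tag{S5}$$

### S2. Proof of the upper bound in Theorem 1

We first show that $\|\hat H_q(y)-H_q(y)\|\lesssim\varepsilon$ uniformly in $y$.

**The case $R\sigma^2>c_0$.** Here $\varepsilon^2\gtrsim1/N$. The product-limit estimator is a product of independent binomial proportions. It is unbiased, with variance
$$S_q^2\Big\{\prod_{r<q}\Big(1+\frac{S_r-S_{r+1}}{NS_{r+1}}\Big)-1\Big\}\le e^{K/N}-1\lesssim\frac1N.$$
The other factor of $\hat H_q(y)$ is an independent proportion with mean $H_q(y)/S_q$ and variance at most $1/N$. The claim follows.

**The case $R\sigma^2\le c_0$.** Now $h\le2\sigma\sqrt R\le\min\{1/(4K),\gamma/2\}$, so $L\ge1$ and $L\asymp1/h$. The ages used have index at most $q+2Lk\le q+\gamma R\le R$. The weights satisfy
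$$|w_l(x)-w_{l+1}(x)|\le\frac1L+\frac{1\{y<x\le y+(l+1)h\}}{l+1},$$
$$|w_{l+1}(Y_{r+1})-w_{l+1}(Y_r)|\le\frac{1\{|Y_r-y|\le(l+2)h\}}{k(l+1)}.$$
Under $E_r$ these two bounds have means $O(h)$ and $O(h/k)$. Their second moments are $O\{h/(l+1)\}$ and $O[h/\{k^2(l+1)\}]$. For $j=j_0+l$ we obtain
$$|\bar U_j|\lesssim h,\qquad V_j\lesssim\frac h{m(l+1)},$$
so (S2) holds. The $W_j$ are 1-dependent, and hence
$$\operatorname{Var}\sum_j\Lambda_jW_j\lesssim\frac hm\log(eL)\le\frac\sigma N\log\frac e\sigma.$$

By (2.1) and the same bounds on the means,
$$S_{jk}\bar U_j=\mu_j(w_l)-\mu_{j+1}(w_{l+1})+O(ho_j).$$
By (S4), $M_j/(S_{jk}a_j)=1+O(o_j)$. Since $w_L=0$, the sum over $j$ telescopes:
$$M_0\sum_j\Lambda_j\bar U_j/a_j=\mu_{j_0}(w_0)+O(\eta)=H_q(y)+O(\eta).$$
The last step uses $(k-1)\sigma\le\eta$.

The Lemma now gives $\|G(q,y)-H_q(y)/M_0\|\lesssim\varepsilon$. The same argument gives $\|G(0,0)-1/M_0\|\lesssim\varepsilon$, and (S5) proves the claim.

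**Centiles.** By (A3), $|H_q(y)-(1-\tau)|\ge|y-Q_q(\tau)|/K$ on $[0,1]$. This includes the case $Q_q(\tau)=0$. Also $Q_q(\tau)=\int_0^11\{H_q(y)>1-\tau\}\,dy$. Chebyshev's inequality yields
$$E|\hat Q_q(\tau)-Q_q(\tau)|\lesssim\int_0^1\min\Big\{1,\frac{\varepsilon^2}{(y-Q_q(\tau))^2}\Big\}dy\lesssim\varepsilon.\qquad∎$$

### S3. Proofs of the lower bound in Theorem 1 and of Theorem 2

We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If two data laws have Kullback–Leibler divergence at most $1/2$, and their targets differ by $\Delta$, then the minimax absolute error is at least $\Delta/4$.

Replacing $\sigma$ by $1/\lceil1/\sigma\rceil\ge\delta$ shrinks the class and changes $\varepsilon$ by a bounded factor. So we assume that $1/\sigma$ is an integer. In this section $\kappa=R\sigma\ge1$, and $\kappa$ need not be bounded.

**Step 1: a process with prescribed marginals.** Let $f_r$ be positive on $(0,1]$ and zero elsewhere, with $S_r=\int f_r$ and $S_0=1$. For $y>0$ define the flux
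$$\varphi_r(y)=\sum_{i\ge0}(f_r-f_{r+1})(y+i\sigma).$$
Split the mass $f_r(y)$ as follows:

- mass $\varphi_r(y)+(S_r/8)1\{y>\sigma\}$ moves to $(y-\sigma)_+$;
- mass $(S_r/8)1\{y\le1-\sigma\}$ moves to $y+\sigma$;
- the rest stays at $y$.

The terms in $S_r/8$ cancel between neighboring points. The resulting density is $f_r(y)-\varphi_r(y)+\varphi_r(y+\sigma)=f_{r+1}(y)$. If all three masses are nonnegative, this defines a Markov chain that satisfies (A1) and has the given marginals.

The null law has $f_r=1-bt_r$ on $(0,1]$, with $b=\tau/8$. Then $0\le\varphi_r\le b/\kappa$, with $\varphi_r=b/\kappa$ on $(0,\sigma]$. The mass that stays is at least $1/2$. The chart is $H(t,y)=(1-bt)(1-y)$, so the law belongs to $\mathcal P_\beta$. Its centile is $Q_q(\tau)=1-(1-\tau)/S_q\in[7\tau/8,\tau]$.

Consider an alternative built in the same way. Let $\Delta\bar f_r$ and $\Delta\bar\varphi_r$ be the changes in $f_r/S_r$ and $\varphi_r/S_r$. Let $X_r$ be the chi-square divergence from the null of the law of $(Y_r,Y_{r+1})$ given $Y_r>0$. Under the null, every permitted move has mass bounded below by a constant, except absorption, which has mass $b/\kappa$. Therefore
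$$X_r\lesssim\int_0^1\{(\Delta\bar f_r)^2+(\Delta\bar\varphi_r)^2\}+\kappa\int_0^\sigma(\Delta\bar\varphi_r)^2.\tag{S6}$$

For $i\ge r$, the density of $Y_i$ given $Y_r>0$ is $f_i/S_r\le f_i/S_i$. By the chain rule, one record in cohort $r$ has Kullback–Leibler divergence at most $\sum_{i=r}^{r+J-2}X_i$, where $X_i=0$ for $i\ge R$. The divergence of the whole study is thus at most $JN\sum_rX_r$.

**Step 2: a change of drift.** Replace $b$ by $b(1-\theta)$, where $0<\theta\le1/2$. The law stays in $\mathcal P_\beta$, and both targets move by $\gtrsim\theta$. We have $\Delta\bar f_r=0$ and $|\Delta\bar\varphi_r|\lesssim\theta/\kappa$. By (S6),
$$N\sum_rX_r\lesssim N\theta^2\{(R\sigma^2)^{-1}+1\}.$$
Taking $\theta$ to be a small multiple of $\{\min(R\sigma^2,1)/N\}^{1/2}$ gives a lower bound of that order.

**Proof of Theorem 2.** Under both laws of Step 2, survivors are uniform on $(0,1]$ at every age. The indicators record a discrete survival time. Its hazards $(S_r-S_{r+1})/S_r$ are of order $\delta$, are at most $1/7$, and change by $O(\theta\delta)$. The indicator data therefore have divergence $\lesssim JNR\theta^2\delta=JN\theta^2$. Take $\theta$ to be a small multiple of $N^{-1/2}$. ∎

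**Step 3: a logarithmic peak.** Step 2 already proves Theorem 1 if $\kappa>\log(e/\sigma)$. It also does so if $\sigma$ exceeds a fixed $\sigma_0>0$, since $R\sigma^2\ge\sigma$. We may therefore assume that $\kappa\le\log(e/\sigma)$ and that $\sigma$ is as small as needed.

Let $y_0=0$ if $T=S_q$, and let $y_0$ be the null centile otherwise. Fix a smooth function $B$ on $\mathbb R^2$ that is supported in the unit disc and equals 1 on the disc of radius $1/2$. Put $\rho_*=\sigma^{1/(4\beta+4)}$. Let $\mathcal I$ be the set of integers $i$ with $\rho_*\le2^{-i}\le\rho_*^{1/2}$, and let $\ell=|\mathcal I|\asymp\log(1/\sigma)$. For a small $c_1\in(0,1]$, define
$$\psi(t,y)=\alpha\sum_{i\in\mathcal I}B\{2^i\kappa(t-t_q),\,2^i(y-y_0)\},\qquad\alpha=c_1\Big(\frac\sigma{N\ell}\Big)^{1/2}.$$
For small $\sigma$, this function vanishes at $t=0$ and for $y\ge1$.

Add $\Delta f_r(y)=\{\psi(t_r,y)-\psi(t_r,y+\sigma)\}/\sigma$ to the null density. By telescoping,
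$$\Delta\varphi_r(y)=\frac{\psi(t_r,y)-\psi(t_{r+1},y)}\sigma,\qquad\Delta H(t,y)=\frac1\sigma\int_y^{y+\sigma}\psi(t,x)\,dx.$$
All derivatives of $\psi$ of order at most $\beta+1$ are
$$\lesssim\alpha\ell(\kappa/\rho_*)^{\beta+1}\lesssim\sigma^{1/4}\log^{\beta+2}(e/\sigma),$$
which tends to zero with $\sigma$. Thus $\Delta f_r=o(1)$ and $\Delta\varphi_r=o(1/\kappa)$ uniformly. All masses in Step 1 remain nonnegative, and the alternative belongs to $\mathcal P_\beta$.

Since $\sigma\le\rho_*/4$, we have $\Delta H(t_q,y_0)=\alpha\ell$. The alternative density is at most 2, so the target moves by at least $\alpha\ell/2$.

To bound the divergence, let $\rho$ be the length of $(\kappa(t_r-t_q),\,y-y_0)$. In these coordinates one step in age has length $\sigma$. The $i$th summand of $\psi$ has gradient $O(\alpha2^i)$, supported at distances between $2^{-i-1}$ and $2^{-i}$. Hence
$$|\Delta f_r(y)|+|\Delta\varphi_r(y)|\lesssim\frac{\alpha\,1\{\rho\le1\}}{\rho+\rho_*}.$$
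The change in the normalizing constant $S_r$ adds only $O\{\int(\Delta f_r)^2\}$ to (S6). This is because $(\Delta S_r)^2\le\int(\Delta f_r)^2$ and the null flux is at most $1/\kappa$. Therefore
$$\sum_rX_r\lesssim\sum_{|i|\le1/\sigma}\frac{\alpha^2}{(|i|+1)\sigma}+\kappa\sigma\sum_{i\in\mathbb Z}\frac{\alpha^2}{(|i|\sigma+\rho_*)^2}\lesssim\frac{\alpha^2\ell}\sigma+\frac{\kappa\alpha^2}{\rho_*}\lesssim\frac{c_1^2}N.$$
For small $c_1$ the divergence is at most $1/2$. The risk is then $\gtrsim\alpha\ell\asymp\{\sigma\log(e/\sigma)/N\}^{1/2}$. Together with Step 2, this proves Theorem 1. ∎

### S4. Proof of Theorem 3

Let $\Omega=2\pi$ if $y_*>0$, and $\Omega=\pi$ if $y_*=0$. We use the coordinates
$$u=t-t_q,\qquad x=(y-y_*-vu)/s,\qquad\rho=(u^2+x^2)^{1/2}.$$
A step with velocity $z$ becomes $\delta(1,\zeta)$, where $\zeta=(z-v)/s$ has mean 0 and variance 1 under $p/f$. Near the target, the region $y>0$ spans the angle $\Omega$. Comparing the sum with an integral gives, for a fixed large $C_1$ and a fixed small $\rho_1$,
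$$\delta\sum_r\int_{y>0}\frac{1\{C_1\delta<\rho<\rho_1\}}{\rho^2}\,dy=s\,\Omega\log R+O(1).\tag{S7}$$

#### Upper bound

Any sequence of laws chosen from $\mathcal N_R$ eventually satisfies Assumptions B with $2K$ in place of $K$, and with the same $S$ and $p$. It is enough to bound the risk along every such sequence. We use (2.2) and (2.4) with $2K$ and new weights. Here $k=1$, $m=N$, $\eta=\kappa n^{-1/2}$ and $\Lambda_r/a_r=S_r/M_0$. Both numerator and denominator use
$$U_r=\hat E_r\Delta_rw,\qquad\Delta_rw=w(t_r,Y_r)-w(t_{r+1},Y_{r+1}),\qquad0\le r<R.$$

**The denominator.** Take $w(t,y)=(1-t)\min(1,y/\gamma)$. Then $|\Delta_rw|\lesssim\delta$, and $\sum_rS_r\bar U_r=1$ by (2.1) and (B2). The Lemma gives $\|G_0-1/M_0\|\lesssim n^{-1/2}$.

**The numerator.** Define angles $\omega_+$ on $u\ge0$ and $\omega_-$ on $u\le0$ in the $(u,x)$ plane.

- If $y_*>0$, they are the branches of the polar angle with values in $[-\pi/2,\pi/2]$ and $[-3\pi/2,-\pi/2]$, respectively.
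- If $y_*=0$, let $\omega\in[0,\pi]$ be the angle from the ray $\{y=0,u>0\}$. Put $\omega_+=\omega$ and $\omega_-=\omega-\pi$.

Set both to zero at the target itself. Fix a smooth cutoff $\chi$ in these coordinates that equals 1 near the target and is supported in $|u|<\gamma$. If $y_*>0$, let it also be supported in $y>0$. Put
$$w_-=\frac{\chi\omega_-}\Omega,\qquad w_+=\frac{\chi\omega_+}\Omega+(1-u/\gamma)_+\{1-\chi(t_q,y)\}1\{y>y_*\}.$$
The last term is Lipschitz and vanishes near the target. Use $w=w_-$ in $U_r$ for $r<q$, and $w=w_+$ for $r\ge q$.

Both weights vanish at $y=0$. Also $w_-(0,\cdot)=w_+(1,\cdot)=0$, and $w_+(t_q,y)-w_-(t_q,y)=1\{y>y_*\}$. By (2.1), $\sum_rS_r\bar U_r=H_q(y_*)$.

The weights are bounded and have gradient $O(1/\rho)$. Hence $|\Delta_rw|\lesssim\delta/(\rho+\delta)$, with $\rho$ evaluated at $(t_r,Y_r)$. Writing $i=|r-q|+1$, we get
$$|\bar U_r|\lesssim\delta\log(eR/i),\qquad V_r\lesssim\delta/(Ni).$$
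So (S2) holds, $\sum_r\bar U_r^2\lesssim\delta$, and $\sum_rV_r\lesssim\log R/n$.

Now split according to whether $|A_r-a_r|\le N^{-1/3}$. Since $U_r$ is bounded, Hoeffding's inequality gives
$$\|W_r-U_r/a_r\|^2\lesssim\bar U_r^2/N+N^{-2/3}V_r+\exp(-2N^{1/3}).$$
The sum over $r$ is $o(\log R/n)$, because $N\ge R$. The cohorts are independent, so the Lemma and (S5) give
$$\|\hat H-H_q(y_*)\|^2\le\frac1N\sum_rS_r\,E(\Delta_rw)^2+o(\log R/n).\tag{S8}$$

**The energy.** Fix a small $\rho_1$. The regions $\rho\le C_1\delta$ and $\rho\ge\rho_1$ contribute $O(\delta)$ to the sum in (S8). So does the strip $0<Y_r\le\kappa\delta$, whose contribution is $\lesssim\delta\sum_ii^{-2}$. Elsewhere the step does not reach zero, and
$$\Delta_rw=-\delta(w_u+\zeta w_x)+O(\delta^2/\rho^2),\qquad w_u^2+w_x^2=(\Omega\rho)^{-2}.$$
The Taylor remainder contributes $O(\delta)$ in total. Furthermore,
$$\int(w_u+\zeta w_x)^2p(z)\,dz=f(\Omega\rho)^{-2}.$$
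Apply (B3), (S7) and $|S_r-S_q|\le K\kappa|u|$. Letting $R\to\infty$ and then $\rho_1\to0$, we find that the sum in (S8) is $\{Sfs/\Omega+o(1)\}\delta\log R$. Since $\delta/N=1/n$, the upper bound follows.

#### Lower bound

Fix a small $\epsilon_1>0$, and write $(p-\epsilon_1)_+\,dz=f\,\nu(dz)$ with $\nu$ a probability measure. For the rest of the proof $f$, $v$, $s$ and the coordinates refer to this truncated function. They converge to their original values as $\epsilon_1\to0$. By (B3), for small $\rho_1$ and large $R$,
$$p_r(y,z)\,dz\ge f\,\nu(dz)\qquad\text{when }\rho\le2\rho_1,\ y>0.\tag{S9}$$
We take this disc small enough to avoid $t=0$ and $t=1$, and also $y=0$ if $y_*>0$.

**The perturbation.** Let $\psi$ be $\log(\rho_1/\rho)$ clipped to $[0,\log\{\rho_1/(C_1\delta)\}]$, and write $\psi_r(y)=\psi(t_r,y)$. Choose $C_1$ so large that $\psi_{q-1}$ takes the maximal value on $|y-y_*|\le\kappa\delta$. Define
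$$g_r(y,z)=\int(z-z')\{\psi_r(y)-\psi_{r-1}(y-\delta z')\}\,\nu(dz').$$
Then $|g_r|\lesssim\delta/(\rho+\delta)$, and $g_r$ vanishes for $\rho>2\rho_1$. Moreover,
$$\int g_r(y,z)\,\nu(dz)=\int(z-v)\psi_{r-1}(y-\delta z)\,\nu(dz)=\int g_{r-1}(y-\delta z,z)\,\nu(dz).\tag{S10}$$
Indeed, the terms $(z-z')\psi_r(y)$ and $(z-z')\psi_{r-2}(y-\delta z-\delta z')$ are antisymmetric in $(z,z')$, so they integrate to zero.

For $|\theta|\le\theta_0=(\log R)^{-1/3}$, add $\theta g_r(y,z)\,dy\,\nu(dz)$ to the law of $(Y_r,Z_r)$ on $y>0$. By (S9), the density ratio is $1+O(\theta_0)$.

By (S10), the mass arriving at each positive score equals the mass departing from it at the next step. This remains true when $y_*=0$. In that case $\nu$ is carried by $z\le0$, so $y>0$ implies $y-\delta z>0$. The initial law is unchanged. The perturbed pair laws therefore join into a Markov chain absorbed at zero, and this chain belongs to $\mathcal N_R$ for large $R$.

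**The target.** By (S10), $H_q(y_*)$ is affine in $\theta$. Since $\int(z-v)\,\nu(dz)=0$, its slope is
$$b_R=\int(z-v)\int_{y_*-\delta z}^{y_*}\psi_{q-1}(y)\,dy\,\nu(dz)=\delta s^2\{\log R+O(1)\}.$$

**The information.** For $2C_1\delta<\rho<\rho_1/2$, with $C_1$ large, Taylor's formula gives
$$g_r=\delta s(\zeta\psi_u-\psi_x)+O(\delta^2/\rho^2),\qquad\psi_u^2+\psi_x^2=\rho^{-2}.$$
The remainder and the other regions contribute $O(\delta)$ to the next sum. By (S7),
$$\sum_r\int_{y>0}\!\int g_r^2\,\nu(dz)\,dy=\delta s^3\,\Omega\log R+O(\delta).$$

Revealing $(Y_r,Z_r)$ for each patient can only reduce the risk. The score for a patient in cohort $r$ is then the centered version of $\phi/(1+\theta\phi)$, where $\phi=g_r\,\nu(dz)/\{p_r\,dz\}$ is bounded. By (S9), its variance is at most
$$\frac{1+o(1)}{S_rf}\iint g_r^2\,\nu(dz)\,dy.$$
Uniformly in $|\theta|\le\theta_0$, the total Fisher information is therefore at most
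$$I_R=\{1+o(1)\}\frac{N\delta s^3\,\Omega\log R}{(S-2K\kappa\rho_1)f}.$$

**Conclusion.** We apply the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior on $[-\theta_0,\theta_0]$. For a smooth family with information at most $I_R$ and an affine target with slope $b_R$, it bounds the maximal mean squared error below by $b_R^2/(I_R+\pi^2/\theta_0^2)$. Since $N\delta\ge1$, we have $\theta_0^{-2}=o(I_R)$. The bound equals
$$\{1+o(1)\}\frac{(S-2K\kappa\rho_1)fs}\Omega\cdot\frac{\log R}n.$$
Letting $\rho_1\to0$ and then $\epsilon_1\to0$ completes the proof. ∎
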